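# Elastic Sheets in Convex Bodies and a Volume Algorithm with the Fewest Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the logarithm of the volume of a convex body $K\subseteq\mathbb R^n$ is, up to a small error, the maximum of one random concave quadratic function over polynomially many copies of $K$. This gives a polynomial time volume algorithm with no random walk and no phases. For every outcome of its coin tosses, its estimate is monotone in the body. We use this to determine how much randomness volume computation needs: to get within a factor $\alpha^n$ with polynomially many oracle calls, $\frac n2\log_2\frac{\alpha^2}{\alpha^2-1}$ random bits are necessary and sufficient, up to an additive logarithmic term. This holds for every $\alpha>1$.

## 1 Introduction

The volume of a convex body is the standard example of a quantity that can be approximated efficiently with randomness and provably not without it. Dyer, Frieze and Kannan [9] showed that polynomially many calls to a membership oracle give any fixed relative error. Elekes [10] and Bárány and Füredi [2, 3] showed that a deterministic algorithm needs exponentially many calls even for a factor $2^n$. Later work refined the two sides separately. On the randomized side, Lovász and Vempala [19] reached $O^*(n^4)$ calls by simulated annealing, and Cousins and Vempala [6] reached $O^*(n^3)$ for well-rounded bodies; see [16, 18] for the cost of rounding. On the deterministic side, Dadush and Vempala [8] and Dadush [7] obtained a factor $(1+\eta)^n$ in time $(1/\eta)^{O(n)}$, and [5] treats fixed dimension. In this paper we find the exact exchange rate between random bits, oracle calls and accuracy. The theorems of [9] and [2] are its two ends.

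To see what is needed, recall how the randomized algorithms work. They pass through a sequence of distributions on the body, sample each one by a random walk, and multiply the estimated ratios of consecutive integrals. The idea of [19] is that $O^*(\sqrt n)$ such phases are enough if they correspond to a slowly changing temperature. A walk remembers little more than its current point, so one can save random bits with a generator for space-bounded computation [23]. But this costs a constant times the length of that memory, hence at least order $n\log n$ bits, however crude the estimate.

Another way to save bits is the argument of Newman [22]: if there are $2^N$ possible inputs, then a fixed list of $O(N)$ coin sequences serves them all. There are infinitely many convex bodies, but each lies between two members of a finite family whose volumes are close to its own. For a random walk this is of no use. Its output on $K$ need not lie between its outputs on a smaller and a larger body, since the walks separate as soon as one oracle answer differs. We need an estimate that is *monotone in the body for every fixed outcome of the coins*.

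We get one by working at temperature zero. Take a two-dimensional elastic sheet, confine it to $K$, and pull on it with a fixed random force. Its equilibrium is the solution of a convex program, and the optimal value is clearly monotone in $K$. If the elasticity and the force are matched correctly, this value per unit area is $\ln\operatorname{vol}(K)$, up to a known constant and a small error.

The reason is the "dimensional reduction" of Parisi and Sourlas [24]: a system at temperature zero in a random field behaves like a thermal system in two fewer dimensions. For the Laplacian driven by white noise, this was proved by means of supersymmetry in [17, 1]. We need a variant with a smooth force and a hard constraint, and we prove it directly by Gaussian integration by parts. Maxima of randomly perturbed functions have been used before to bound partition functions [14] and volumes [26, 27]. We know of no earlier convex program of polynomial size that gives the volume with small relative error.

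Let $B$ denote the unit ball, and assume $n\ge2$ throughout. Our first result is the following.

**Theorem 1.1** *Let $R\ge1$ and $0<\varepsilon,\delta<1$. In time polynomial in $n$, $R$, $1/\varepsilon$ and $\log(1/\delta)$ one can generate a random concave quadratic function $F$ on $(\mathbb R^n)^M$, with rational coefficients, such that for every convex body $K$ with $\frac12B\subseteq K\subseteq RB$,*

$$\mathsf P\Big(\big|\max_{K^M}F-\ln\operatorname{vol}(K)\big|\le\varepsilon\Big)\ge1-\delta .$$

An *$\alpha$-algorithm* gets a membership oracle for a convex body $K$ and a number $R$ with $B\subseteq K\subseteq RB$. With probability at least $3/4$ it must return a number $V$ with $\alpha^{-n}\le V/\operatorname{vol}(K)\le\alpha^n$.

**Theorem 1.2** *Let $\alpha>1$, put $\kappa=1-\alpha^{-2}$, and let $b\ge0$ be an integer.*

(a) *There is an $\alpha$-algorithm that uses $b$ random bits and*

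$$\big(1+2^{-b}\kappa^{-n/2}\big)(n/\kappa)^{O(1)}+(n\log 2R)^{O(1)}$$

*oracle calls.*

(b) *If an $\alpha$-algorithm for $R=n$ uses at most $b$ random bits and $q$ oracle calls, then*

$$2^bq+n\ \ge\ \tfrac17\,\kappa^{-(n-3)/2}.$$

So when the number of calls is polynomial in $n$, $1/\kappa$ and $\log R$, the least number of random bits is

$$\frac n2\log_2\frac{\alpha^2}{\alpha^2-1}\ \pm\ O\Big(\log\frac n\kappa\Big).$$

For a factor $e^{\varepsilon}$ with $0<\varepsilon\le1$, this is $\frac n2\log_2\frac n{2\varepsilon}\pm O(\log\frac n\varepsilon)$. For a factor $2^{n/2}$ it is $\frac n2\pm O(\log n)$. At $\alpha=\sqrt{n/\log n}$ it falls to $O(\log n)$, and the bits can be enumerated. Part (b) is the argument of [2, 3] with attention to constants; the new part is (a).

Two limitations should be stated. The polynomial in Theorem 1.1 has much higher degree than those of [19, 6]. And Theorem 1.2 counts oracle calls and random bits, not time: its algorithm consults a table, independent of the body, whose existence we prove but which we cannot construct efficiently.

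Section 2 describes the algorithm, Section 3 collects tools, and Section 4 proves Theorem 1.1. Theorem 1.2 is proved in Section 5.

## 2 The volume algorithm

### 2.1 Deterministic subroutines

We use two consequences of the ellipsoid method [11, Chapter 4]. Both are deterministic, and both take a convex body given by a membership oracle together with an inscribed and a circumscribed ball.

(D1) If $B\subseteq K\subseteq RB$, one can find in time polynomial in $n$ and $\log R$ an affine image $K'$ of $K$ with $B\subseteq K'\subseteq2n^2B$.

(D2) The maximum of a rational concave quadratic function over the body can be computed within $\varepsilon$, in time polynomial in the dimension, the encoding length of the data and $\log(1/\varepsilon)$.

We apply (D2) to $K^M$. One membership query for this body costs $M$ queries for $K$. By (D1), the polynomial dependence on $R$ in Theorem 1.1 is harmless.

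### 2.2 The sheet construction

Let $p(z)=\frac1{2\pi}e^{-|z|^2/2}$ be the standard Gaussian density in the plane. For a positive integer $m$, let

$$\Gamma=\tfrac1m\mathbb Z^2\cap[0,m)^2,\qquad M=|\Gamma|=m^4 .$$

A *sheet* assigns a point $x_u\in\mathbb R^n$ to every $u\in\Gamma$. Nodes $u$ and $v$ are joined by a spring of strength $w_{uv}=p(u-v)/m^2$. Node $u$ is pulled by a force $\xi(u)\in\mathbb R^n$. The forces are jointly Gaussian, with mean zero and

$$\mathsf E\,\xi(u)\xi(v)^{\mathsf T}=2\pi\,p(u-v)\,I. \tag{1}$$

Define

$$Q(x)=\frac1M\sum_{u}\xi(u)\cdot x_u-\frac1{4M}\sum_{u,v}w_{uv}|x_u-x_v|^2,\qquad \Phi(K)=\max_{x\in K^M}Q(x).$$

It matters that the same function $p$ describes both the springs and the forces, and that the sheet has dimension two.

### 2.3 The convex program

Below, $C$ is a sufficiently large absolute constant.

> **Volume algorithm:**
>
> V1. Set $r=16n/\varepsilon$, $D=rR$ and $m=\big\lceil C\big(D^2+D\sqrt{\ln(4/\delta)}\big)/\varepsilon\big\rceil$.
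>
> V2. Draw the forces $\xi(u)$, $u\in\Gamma$, and let $F(x)=Q(rx)+\frac n2\ln(2\pi/r^2)$.
>
> V3. Compute $\max_{K^M}F$ by (D2), and return it as the estimate of $\ln\operatorname{vol}(K)$.

All coins are tossed before the first oracle call.

### 2.4 Outline of analysis

There are four claims to check.

1. Replace the grid by the whole plane. At equilibrium, the position of one point of the sheet is the projection to $K$ of a random vector with an explicit Gibbs density (Theorem 4.1).

2. Hence the optimal value per unit area is the logarithm of an explicit integral (Lemma 4.3).

3. The finite program has nearly the same value with high probability (Lemma 4.4).

4. After the dilation by $r$, that integral is nearly a known multiple of the volume (Lemma 3.1).

## 3 Analysis tools

### 3.1 Convexity

Let $\pi_K(y)$ be the point of $K$ nearest to $y$, and let

$$H_K(y)=\max_{x\in K}\big(x\cdot y-\tfrac12|x|^2\big)=\tfrac12|y|^2-\tfrac12\operatorname{dist}(y,K)^2 .$$

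The function $H_K$ is convex. Its gradient is $\pi_K$, which is bounded and 1-Lipschitz, and

$$(y-\pi_K(y))\cdot(x-\pi_K(y))\le0\qquad(x\in K). \tag{2}$$

With $g$ a standard Gaussian vector in $\mathbb R^n$, put

$$W(K)=\mathsf E\,e^{H_K(g)}=(2\pi)^{-n/2}\int e^{-\operatorname{dist}(y,K)^2/2}\,dy .$$

Up to scaling, this is the Wills functional in the form used by Vitale [26].

**Lemma 3.1** *If $aB\subseteq K$ with $a\ge n$, then $\operatorname{vol}(K)\le(2\pi)^{n/2}W(K)\le e^{2n/a}\operatorname{vol}(K)$.*

**Proof.** The first inequality is clear. Let $X\ge0$ have density $te^{-t^2/2}$. Then $(2\pi)^{n/2}W(K)=\mathsf E\operatorname{vol}(K+XB)$. Since $K+XB\subseteq(1+X/a)K$, Jensen's inequality bounds this by

$$\operatorname{vol}(K)\,\mathsf Ee^{nX/a}\le\operatorname{vol}(K)\,(\mathsf Ee^X)^{n/a}.$$

Finally, $\mathsf Ee^X\le\mathsf Ee^{1+X^2/4}=2e<e^2$. □

The next lemma supplies the exact constant in Theorem 1.2. Its proof applies Steiner symmetrization, as Macbeath [20] did for inscribed polytopes, to the Ulam floating body of [15]. We use Grünbaum's theorem [12]: a halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume.

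**Lemma 3.2** *Let $0<c<1$ and $\beta=(1-c^2)^{(n+1)/2}/(12n)$. Let $L,L'$ be convex bodies such that every closed halfspace containing $L'$ misses at most a $\beta$ fraction of the volume of $L$. Then $\operatorname{vol}(L')\ge c^n\operatorname{vol}(L)$.*

**Proof.** Let $\tau=3\beta$. Call a probability density on $L$ *admissible* if it is at most $1/(\tau\operatorname{vol}(L))$, and let $U(L)$ be the convex set of means of admissible densities.

First we show that $U(L)\subseteq L'$. Suppose that $\{y:a\cdot y\le t\}$ contains $L'$. The maximum of $a\cdot y$ on $U(L)$ is attained at the centroid of the cap of $L$ in direction $a$ with relative volume $\tau$. If this maximum exceeded $t$, the halfspace would miss at least a fraction $\tau/e>\beta$ of $L$, by Grünbaum's theorem.

Next, let $L_0$ be a Steiner symmetral of $L$. In suitable coordinates $(y,t)\in\mathbb R^{n-1}\times\mathbb R$, there is a function $f$ such that both maps $(y,t)\mapsto(y,f(y)\pm t)$ take $L_0$ onto $L$. These maps preserve volume. They take an admissible density on $L_0$ with mean $(\bar y,\bar t)$ to two admissible densities on $L$ with means $(\bar y,\bar f\pm\bar t)$. Since $U(L_0)$ is symmetric in $t$, every vertical chord of $U(L)$ is at least as long as the corresponding chord of $U(L_0)$. Hence $\operatorname{vol}(U(L))\ge\operatorname{vol}(U(L_0))$.

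Now scale so that $\operatorname{vol}(L)=\operatorname{vol}(B)$. The cap $\{y\in B:y_1\ge c\}$ contains a cone of height $1-c>(1-c^2)/2$ over a ball of radius $\sqrt{1-c^2}$. The unit ball in dimension $n-1$ has volume at least $\operatorname{vol}(B)/2$, so the cap has volume greater than $\tau\operatorname{vol}(B)$.

For any $s<1$, repeated symmetrization turns $L$ into a body $L_1\supseteq sB$ (see [25]). If $s$ is close to 1, the uniform densities on the caps $\{y\in sB:a\cdot y\ge sc\}$, $|a|=1$, are admissible for $L_1$. So $U(L_1)\supseteq scB$. Letting $s\to1$ gives $\operatorname{vol}(U(L))\ge c^n\operatorname{vol}(L)$. □

### 3.2 Probability

We need three standard facts.

(P1) If $g$ is a standard normal variable and $h$ has a bounded continuous derivative, then $\mathsf E\,gh(g)=\mathsf E\,h'(g)$.

(P2) An $\ell$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $t$ with probability at most $2e^{-t^2/(2\ell^2)}$ [4].

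(P3) For $0<\beta<1/2$, every convex body in $\mathbb R^n$ contains a set of $O(\frac n\beta\log\frac n\beta)$ points that meets every open halfspace containing more than a $\beta$ fraction of its volume [13]. (See [21] for its use in approximation by polytopes.)

We extend the forces to the whole plane. Let $e_\nu:\mathbb R^2\to\mathbb R^n$ run through the functions

$$e^{-|z|^2/2}\,\frac{z_1^jz_2^k}{\sqrt{j!\,k!}}\qquad(j,k\ge0),$$

each multiplied by each coordinate vector of $\mathbb R^n$. These functions and their derivatives are bounded. With independent standard normal variables $g_\nu$, let

$$\xi(z)=\sum_\nu g_\nu e_\nu(z).$$

Almost surely the series and its derivatives converge locally uniformly. We have

$$\sum_\nu e_\nu(z)e_\nu(w)^{\mathsf T}=2\pi\,p(z-w)\,I. \tag{3}$$

So $\xi$ is smooth, its law is invariant under translations, and its restriction to $\Gamma$ satisfies (1).

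Fix a unit vector $\theta\in\mathbb R^2$, and write $\partial$ for the derivative in direction $\theta$. Differentiating (3) gives

$$\sum_\nu\partial e_\nu(z)e_\nu(w)^{\mathsf T}=-2\pi\,\big(\theta\cdot(z-w)\big)\,p(z-w)\,I, \tag{4}$$

$$\sum_\nu|e_\nu(z)|^2=\sum_\nu|\partial e_\nu(z)|^2=n. \tag{5}$$

## 4 Analysis of volume algorithm

Sections 4.1 and 4.2 concern the infinite sheet, for which the formulas are exact. To make its equilibrium unique we introduce a parameter $0<\lambda<1$. In Section 4.3 we return to the grid and let $\lambda\to1$.

### 4.1 Dimensional reduction

A *field* is a function $\mathbb R^2\to\mathbb R^n$, and $P$ denotes convolution with $p$. Let $H$ be a convex function on $\mathbb R^n$ whose gradient $f$ is bounded and 1-Lipschitz. The map $\phi\mapsto f(\xi+\lambda P\phi)$ contracts the supremum distance between bounded continuous fields by the factor $\lambda$. So there is a unique bounded continuous field $\phi$ with

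$$\phi=f(\psi),\qquad\psi=\xi+\lambda P\phi. \tag{6}$$

It is a measurable function of $\xi$, and this function commutes with translations of the plane.

**Theorem 4.1** *The random vector $Y=\psi(0)$ has density proportional to $e^{\lambda H(y)-|y|^2/2}$.*

**Proof.** Convolving $H$ with a narrow smooth bump changes $H$ and $f$ uniformly by arbitrarily little. By the contraction property, the same is then true of $\psi$. So we may assume that $f$ is smooth, with all derivatives bounded.

Let $A(z)=Df(\psi(z))$. This is a symmetric matrix of norm at most 1, and we also write $A$ for pointwise multiplication by it. Define

$$T=\sum_{k\ge0}(\lambda PA)^k,\qquad T^*=\sum_{k\ge0}(\lambda AP)^k .$$

For any field $\eta$, both $|T\eta|$ and $|T^*\eta|$ are pointwise at most $\mu*|\eta|$, where $\mu=\sum_k\lambda^kp^{*k}$ is a nonrandom measure of mass $1/(1-\lambda)$. By (5) and Minkowski's inequality,

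$$\sum_\nu|Te_\nu(z)|^2\le\frac n{(1-\lambda)^2},\qquad \sum_\nu|T\partial e_\nu(z)|^2\le\frac n{(1-\lambda)^2}.$$

These bounds justify the exchanges of sums, integrals and expectations below.

Define a matrix-valued kernel by a sum over paths $z=z_0,z_1,\dots,z_{k+1}=w$:

$$G(z,w)=\sum_{k\ge0}\lambda^k\int p(z_0-z_1)A(z_1)p(z_1-z_2)\cdots A(z_k)p(z_k-z_{k+1})\,dz_1\cdots dz_k .$$

Its norm is at most $1/(2\pi(1-\lambda))$. The following lemma is where we use that the springs match the forces; we prove it at the end of this subsection.

**Lemma 4.2** *For all $z,w\in\mathbb R^2$,*

$$\sum_\nu e_\nu(z)\,(Te_\nu(w))^{\mathsf T}=2\pi\,G(z,w), \tag{7}$$

$$\sum_\nu(T\partial e_\nu(z))\,(Te_\nu(w))^{\mathsf T}=-2\pi\,\big(\theta\cdot(z-w)\big)\,G(z,w). \tag{8}$$

Continuing with the theorem, we differentiate (6) in two ways. First, changing $g_\nu$ adds a multiple of the bounded field $e_\nu$ to $\xi$. By the implicit function theorem in the space of bounded continuous fields, $\phi$ depends smoothly on $g_\nu$, and

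$$\frac{d\psi}{dg_\nu}=Te_\nu. \tag{9}$$

For a fixed bounded continuous field $\eta$, the field $u=AT\eta$ solves $u=A(\eta+\lambda Pu)$, and $\eta+\lambda Pu=T\eta$. Differentiating this equation gives

$$\frac d{dg_\nu}(AT\eta)=T^*\big(D^2f(\psi)[Te_\nu,T\eta]\big). \tag{10}$$

Second, $\psi-\xi$ has bounded derivatives in $z$, so $\mathsf E|\partial\psi(z)|$ is bounded. By (6), $\partial\psi=\partial\xi+\lambda PA\,\partial\psi$. Iterating, we get $\partial\psi=T\partial\xi$. Hence

$$\partial\phi(z)=\sum_\nu g_\nu\,(AT\partial e_\nu)(z). \tag{11}$$

The series converges in $L^1$, by (5) and the domination by $\mu$.

Now let $h:\mathbb R^n\to\mathbb R$ be smooth with compact support, and define two bounded nonrandom fields,

$$\sigma(z)=\mathsf E\,[h(Y)\phi(z)],\qquad\rho(z)=2\pi\,\mathsf E\,[A(z)G(z,0)\nabla h(Y)].$$

Multiply (11) by $h(Y)$ and apply (P1) to each $g_\nu$. By (9) and (10),

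$$
\begin{aligned}
\mathsf E\,[h(Y)\partial\phi(z)]={}&\mathsf E\Big[A(z)\sum_\nu(T\partial e_\nu(z))(Te_\nu(0))^{\mathsf T}\,\nabla h(Y)\Big]\\
&+\mathsf E\Big[h(Y)\,T^*\Big(\sum_\nu D^2f(\psi)[Te_\nu,T\partial e_\nu]\Big)(z)\Big].
\end{aligned}
$$

At each point of the plane, the sum in the second line is a linear function of the left side of (8) with equal arguments. So it is zero. The first line equals $-(\theta\cdot z)\rho(z)$, again by (8). Thus along every ray,

$$\frac d{dt}\sigma(t\theta)=-t\,\rho(t\theta).$$

Here we use that the sheet is two-dimensional. In polar coordinates,

$$
\begin{aligned}
\int p\,(\sigma+\rho)\,dz&=\frac1{2\pi}\int_{S^1}\int_0^\infty te^{-t^2/2}\big(\sigma(t\theta)+\rho(t\theta)\big)\,dt\,d\theta\\
&=-\frac1{2\pi}\int_{S^1}\int_0^\infty\frac d{dt}\Big(e^{-t^2/2}\sigma(t\theta)\Big)\,dt\,d\theta=\sigma(0).
\end{aligned}\tag{12}
$$

On the other hand, (P1), (9) and (7) give

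$$\mathsf E\,[h(Y)\xi(0)]=2\pi\,\mathsf E\,[G(0,0)\nabla h(Y)]=\mathsf E\,\nabla h(Y)+\lambda\int p\rho\,dz,$$

because $G(0,0)=p(0)I+\lambda\int p(z)A(z)G(z,0)\,dz$. Since $Y=\xi(0)+\lambda\int p\phi\,dz$, it follows from (12) that

$$\mathsf E\,[h(Y)Y]=\mathsf E\,\nabla h(Y)+\lambda\sigma(0)=\mathsf E\,\nabla h(Y)+\lambda\,\mathsf E\,[h(Y)f(Y)].$$

Put $S(y)=|y|^2/2-\lambda H(y)$. We have shown that $\mathsf E[\nabla h(Y)-h(Y)\nabla S(Y)]=0$. Replacing $h$ by $e^Sh$, we get $\mathsf E[e^{S(Y)}\nabla h(Y)]=0$ for all test functions $h$. So $e^S$ times the law of $Y$ has zero distributional gradient, and is a multiple of Lebesgue measure. □

**Proof** (of Lemma 4.2). Expand $T$ on the left side of (7), and sum over $\nu$ using (3). Transposition reverses the order of the matrices $A$ and otherwise leaves them unchanged, since they are symmetric. The result is the series defining $2\pi G(z,w)$.

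In (8), expand both copies of $T$ and use (4). Consider the term with $i$ factors $\lambda PA$ from the first copy and $k-i$ from the second. It is the $k$-th term of $2\pi G(z,w)$, with the integrand multiplied by $-\theta\cdot(z_i-z_{i+1})$. For fixed $k$, the sum of these multipliers over $i=0,\dots,k$ telescopes to $-\theta\cdot(z-w)$. □

### 4.2 The value of the infinite sheet

From now on $H=H_K$ and $f=\pi_K$. Call a random field *stationary* if it is a measurable function of $\xi$ that commutes with translations. For square integrable stationary fields, put $\langle u,v\rangle=\mathsf E\,[u(0)\cdot v(0)]$ and

$$\mathcal E(u)=\langle\xi,u\rangle-\tfrac12\langle u,u-\lambda Pu\rangle .$$

**Lemma 4.3** *The solution $\phi$ of (6) maximizes $\mathcal E$ among stationary fields with values in $K$, and*

$$\mathcal E(\phi)=\frac1\lambda\ln\mathsf E\,e^{\lambda H_K(g)}.$$

**Proof.** By translation invariance, $P$ is symmetric and has norm at most 1 for this inner product. So $\mathcal E$ is concave. Its gradient at $\phi$ is $\xi-\phi+\lambda P\phi=\psi-\phi$. The first assertion now follows from (2).

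For $0<t\le1$, let $\phi_t,\psi_t,H_t,\pi_t$ correspond to the body $tK$. Then $E(t)=\mathcal E(\phi_t)$ is the maximum of $\mathcal E(tu)$ over stationary $u$ with values in $K$. This is a maximum of quadratic polynomials in $t$ with bounded coefficients, so $E$ is Lipschitz and $E(0+)=0$. Where $E$ is differentiable, its derivative equals that of the maximizing polynomial:

$$tE'(t)=\langle\psi_t-\phi_t,\phi_t\rangle .$$

Similarly, $H_t(y)=\max_{x\in K}(t\,x\cdot y-t^2|x|^2/2)$ has a unique maximizer, and

$$t\,\frac{d}{dt}H_t(y)=(y-\pi_t(y))\cdot\pi_t(y).$$

Therefore $E'(t)$ is the expectation of $\frac d{dt}H_t(y)$ at $y=\psi_t(0)$. By Theorem 4.1,

$$E'(t)=\frac{\mathsf E\big[e^{\lambda H_t(g)}\frac d{dt}H_t(g)\big]}{\mathsf E\,e^{\lambda H_t(g)}}=\frac d{dt}\Big(\frac1\lambda\ln\mathsf E\,e^{\lambda H_t(g)}\Big).$$

Integrate from 0 to 1, using $H_0=0$. □

### 4.3 Back to the grid

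**Lemma 4.4** *There is an absolute constant $C_0$ such that if $K\subseteq DB$ and $D\ge\sqrt n$, then*

$$|\mathsf E\,\Phi(K)-\ln W(K)|\le\frac{C_0D^2}m,\qquad\mathsf P\big(|\Phi(K)-\mathsf E\,\Phi(K)|>t\big)\le2\exp\Big(-\frac{t^2m^2}{C_0D^2}\Big).$$

**Proof.** Write $(\Lambda x)_u=\sum_{v\in\Gamma}w_{uv}(x_u-x_v)$, so that

$$Q(x)=\frac1M\sum_ux_u\cdot\big(\xi(u)-\tfrac12(\Lambda x)_u\big).$$

We show that the restriction of $\phi$ to $\Gamma$ is nearly optimal. Let

$$d_u=(\Lambda\phi)_u-\phi(u)+\lambda P\phi(u),\qquad\bar d=\frac1M\sum_u|d_u| .$$

Let $\Omega=[0,m)^2$, and for $z\in\Omega$ let $[z]\in\Gamma$ be obtained by rounding down. Then

$$
\begin{aligned}
d_u={}&\int_\Omega\big(p(u-[z])-p(u-z)\big)\big(\phi(u)-\phi([z])\big)\,dz+\int_\Omega p(u-z)\big(\phi(z)-\phi([z])\big)\,dz\\
&-\int_{\mathbb R^2\setminus\Omega}p(u-z)\big(\phi(u)-\phi(z)\big)\,dz-(1-\lambda)P\phi(u).
\end{aligned}
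$$

Since $|\phi|\le D$ and $|z-[z]|\le\sqrt2/m$, the first integral has norm $O(D/m)$. For the second, note that $P\phi$ is $D$-Lipschitz and $\mathsf E|\xi(z)-\xi(z')|\le\sqrt n\,|z-z'|$. As $\pi_K$ is 1-Lipschitz, this gives $\mathsf E|\phi(z)-\phi(z')|\le2D|z-z'|$, so the second integral has expected norm $O(D/m)$. The third has norm at most $2D\int_{\mathbb R^2\setminus\Omega}p(u-z)\,dz$, whose average over $u\in\Gamma$ is $O(D/m)$. Thus, with a constant independent of $\lambda$,

$$\mathsf E\,\bar d\le(1-\lambda)D+O(D/m). \tag{13}$$

The gradient of $Q$ at $\phi|_\Gamma$ has components $(\psi(u)-\phi(u)-d_u)/M$. By concavity and (2),

$$Q(\phi|_\Gamma)\le\Phi(K)\le Q(\phi|_\Gamma)+2D\bar d .$$

By stationarity,

$$\mathsf E\,Q(\phi|_\Gamma)=\mathcal E(\phi)-\frac1{2M}\sum_u\mathsf E\,[\phi(u)\cdot d_u].$$

Hence $|\mathsf E\,\Phi(K)-\mathcal E(\phi)|\le3D\,\mathsf E\,\bar d$. Substitute (13) and Lemma 4.3, and let $\lambda\to1$. This proves the first bound.

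The covariance matrix $\Sigma$ of $(\xi(u))_{u\in\Gamma}$ has nonnegative entries and row sums $O(m^2)$, so $\|\Sigma^{1/2}\|=O(m)$. As a function of the forces, $\Phi(K)$ is a maximum of affine functions with gradients of norm at most $D/\sqrt M=D/m^2$. So it is an $O(D/m)$-Lipschitz function of a standard Gaussian vector, and (P2) gives the second bound. □

**Proof** (of Theorem 1.1). We have $\max_{K^M}F=\Phi(rK)+\frac n2\ln(2\pi/r^2)$, and $\frac r2B\subseteq rK\subseteq DB$. By Lemma 3.1,

$$\Big|\ln W(rK)+\frac n2\ln\frac{2\pi}{r^2}-\ln\operatorname{vol}(K)\Big|\le\frac{4n}r=\frac\varepsilon4 .$$

By Lemma 4.4 and the choice of $m$, we have $|\Phi(rK)-\ln W(rK)|\le\varepsilon/2$ with probability at least $1-\delta/2$.

It remains to pass to finite precision. Generate the forces from truncated and rounded normal variables, and round the other coefficients, keeping the weights $w_{uv}$ nonnegative so that $F$ stays concave. With polynomially many digits, this changes $F$ by at most $\varepsilon/4$ on $(RB)^M$, except on an event of probability $\delta/2$. □

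## 5 Counting the random bits

### 5.1 Bracketing the body

Recall that $\kappa=1-\alpha^{-2}$. By (D1), which uses no random bits and $(n\log2R)^{O(1)}$ oracle calls, we may assume in part (a) that $R=2n^2$.

**Lemma 5.1** *There is a family $\mathcal F$ of convex bodies between $\frac12B$ and $2RB$, with*

$$\log_2|\mathcal F|\le\kappa^{-n/2}(n/\kappa)^{O(1)},$$

*such that for every convex body $K$ with $B\subseteq K\subseteq RB$ there are $K^-,K^+\in\mathcal F$ satisfying $K^-\subseteq K\subseteq K^+$ and*

$$\operatorname{vol}(K^-)\ge e^{\kappa/6}\alpha^{-n}\operatorname{vol}(K),\qquad\operatorname{vol}(K^+)\le e^{-\kappa/6}\alpha^{n}\operatorname{vol}(K).$$

**Proof.** Define $c>0$ by $1-c^2=\kappa(1-1/n)$, and let $\beta$ be as in Lemma 3.2. Then

$$\beta\ge\frac{\kappa^{(n+1)/2}}{36n},\qquad(c\alpha)^n\ge(1+\kappa/n)^{n/2}\ge e^{\kappa/3}. \tag{14}$$

For the inner body, take points $v_i\in K$ as in (P3), and let $K_1$ be the convex hull of $B$ and these points. A closed halfspace containing $K_1$ misses at most a $\beta$ fraction of $K$. So $\operatorname{vol}(K_1)\ge c^n\operatorname{vol}(K)$, by Lemma 3.2.

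For the outer body, start with $K_2=RB$. As long as some closed halfspace containing $K$ misses more than a $\beta$ fraction of $K_2$, intersect $K_2$ with it. Since $K_2\supseteq B$, this stops after at most $(n\ln R)/\beta$ steps. Then $\operatorname{vol}(K)\ge c^n\operatorname{vol}(K_2)$, again by Lemma 3.2. The halfspaces used can be written as $\{y:a_i\cdot y\le R\}$ with $|a_i|\le R$.

Each of $K_1,K_2$ is described by at most $N=\kappa^{-n/2}(n/\kappa)^{O(1)}$ vectors in $RB$. Let $\eta=\kappa/(12n)$, and fix a set of at most $(3R/\eta)^n$ points of $RB$ that comes within distance $\eta$ of every point of $RB$. Move each $v_i$ and $a_i$ to the nearest of these points, and call the resulting bodies $K_1',K_2'$. All four bodies lie between $B$ and $RB$, and therefore

$$K_j'\subseteq(1+\eta)K_j,\qquad K_j\subseteq(1+\eta)K_j'\qquad(j=1,2).$$

Put $K^-=(1+\eta)^{-1}K_1'$ and $K^+=(1+\eta)K_2'$. The volume bounds follow from (14), since $(1+\eta)^{2n}\le e^{\kappa/6}$. The logarithm of the number of bodies that can arise is $O(Nn\log(3R/\eta))$. □

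### 5.2 The algorithm

Let $k$ be the least odd integer with $2^bk>\log_2|\mathcal F|$. Fill a table with $2^b$ rows and $k$ columns with independent functions $F$ from Theorem 1.1, taking outer radius $2R$, $\varepsilon=\kappa/12$ and $\delta=2^{-34}$.

Call an entry *bad* for a body $L$ if $|\max_{L^M}F-\ln\operatorname{vol}(L)|>\varepsilon$, and call a row bad for $L$ if more than half its entries are. For $L\in\mathcal F$, a given row is bad with probability at most $2^k\delta^{k/2}=2^{-16k}$. So the probability that more than an eighth of the rows are bad for $L$ is at most

$$2^{2^b}\cdot2^{-16k\cdot2^b/8}\le2^{-2^bk}<1/|\mathcal F| .$$

Hence there is a table in which at most an eighth of the rows are bad for each $L\in\mathcal F$. We fix one. It depends only on $n$, $\alpha$ and $b$.

> **Volume algorithm with $b$ random bits:**
>
> B1. Round the body by (D1).
>
> B2. Use the $b$ bits to choose a row $F_1,\dots,F_k$ of the table.
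>
> B3. Compute each $\max_{K^M}F_i$ within $\kappa/12$ by (D2). Return the exponential of the median, corrected by the determinant of the rounding map.

**Proof** (of Theorem 1.2(a)). Take $K^-$ and $K^+$ from Lemma 5.1; the algorithm does not need to find them. With probability at least $3/4$, the chosen row is bad for neither. For every $i$,

$$\max_{(K^-)^M}F_i\le\max_{K^M}F_i\le\max_{(K^+)^M}F_i .$$

So the computed median lies between $\ln\operatorname{vol}(K^-)-\kappa/6$ and $\ln\operatorname{vol}(K^+)+\kappa/6$. By Lemma 5.1, it is within $n\ln\alpha$ of $\ln\operatorname{vol}(K)$. Step B3 makes $k(n/\kappa)^{O(1)}$ oracle calls, and $k\le2+2^{-b}\log_2|\mathcal F|$. □

### 5.3 The lower bound

**Proof** (of Theorem 1.2(b)). After scaling, the inputs are the convex bodies between $B/\sqrt n$ and $\sqrt nB$. Run the algorithm on $B$ with each of the $2^b$ coin sequences. Let $u_1,\dots,u_N$ be the coordinate vectors together with the directions of all nonzero queries, so that $N\le2^bq+n$. Put

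$$L=\operatorname{conv}(\pm u_1,\dots,\pm u_N),\qquad L^\circ=\{y:|u_i\cdot y|\le1\text{ for all }i\}.$$

Then $B/\sqrt n\subseteq L\subseteq B\subseteq L^\circ\subseteq\sqrt nB$. Every query that lies in $B$ lies in $L$, and every query outside $B$ is outside $L^\circ$. So each coin sequence gives the same output on $L$ and on $L^\circ$. Some sequence succeeds on both, whence

$$\operatorname{vol}(L^\circ)\le\alpha^{2n}\operatorname{vol}(L).$$

The Blaschke–Santaló inequality [25] for the symmetric body $L$ states that $\operatorname{vol}(L)\operatorname{vol}(L^\circ)\le\operatorname{vol}(B)^2$. It follows that

$$\operatorname{vol}(L^\circ)\le\alpha^n\operatorname{vol}(B). \tag{15}$$

For $0<c<1$, the fraction of the unit sphere with $|y_1|>c$ is

$$\frac{\int_c^1(1-t^2)^{(n-3)/2}\,dt}{\int_0^1(1-s^2)^{(n-3)/2}\,ds}\le(1-c^2)^{(n-1)/2},$$

as the substitution $1-t^2=(1-c^2)(1-s^2)$ shows (it has $s\le t$). In any direction $y$ with $|u_i\cdot y|\le c$ for all $i$, the body $L^\circ$ extends to distance at least $1/c$. Therefore

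$$\operatorname{vol}(L^\circ)\ge\big(1-N(1-c^2)^{(n-1)/2}\big)c^{-n}\operatorname{vol}(B).$$

Choose $c^{-2}=\alpha^2(1+\kappa/n)$. Then $c^{-n}\ge\alpha^n\sqrt{1+\kappa}$ and $1-c^2\le\kappa(1+1/n)$. Comparing with (15), we get

$$\sqrt e\,N\kappa^{(n-1)/2}\ge N(1-c^2)^{(n-1)/2}\ge1-(1+\kappa)^{-1/2}\ge\kappa/4 .$$

Since $4\sqrt e<7$, the theorem follows. □

## 6 Concluding remarks

1. For constant $\delta$, the sheet has $M=O((nR)^8/\varepsilon^{12})$ nodes. We have made no attempt to reduce this. It would be interesting to know whether a monotone algorithm can match the number of oracle calls made by annealing.

2. Because Theorem 1.1 is polynomial in $\log(1/\delta)$, one function $F$ of polynomial size is accurate for *all* polytopes with at most $k$ facets between $B$ and $RB$, even those with real coefficients. Indeed, rounding the facets as in Lemma 5.1, with $\eta=\varepsilon/(4n)$, brackets these polytopes by $2(3R/\eta)^{nk}$ bodies, and a union bound and monotonicity do the rest. So within this class, $\ln\operatorname{vol}\{x:Ax\le y\}$ is uniformly approximated by the value of a quadratic program in which $y$ enters linearly. In this form it can serve as an objective or a constraint in a larger convex program.

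3. Theorem 4.1 holds for every convex $H$ with a bounded 1-Lipschitz gradient. We expect that it also gives a monotone algorithm for integrating logconcave functions, but we have not worked out the details.

4. Can the table in Section 5.2 be replaced by a generator that runs in polynomial time, with the same number of random bits? Once the row is known, the algorithm takes time polynomial in $k$, $n$, $1/\kappa$ and $\log R$. So this is all that is missing for Theorem 1.2 to hold for running time as well as for oracle calls.

## References

[1] S. Albeverio, F. C. De Vecchi and M. Gubinelli: Elliptic stochastic quantization, *Ann. Probab.* **48** (2020), 1693–1741.

[2] I. Bárány and Z. Füredi: Computing the volume is difficult, *Discrete Comput. Geom.* **2** (1987), 319–326.

[3] I. Bárány and Z. Füredi: Approximation of the sphere by polytopes having few vertices, *Proc. Amer. Math. Soc.* **102** (1988), 651–659.

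[4] S. Boucheron, G. Lugosi and P. Massart: *Concentration Inequalities*, Oxford University Press, 2013.

[5] A. Cornelissen, S. Apers and S. Gribling: How to compute the volume in low dimension?, arXiv:2503.02207.

[6] B. Cousins and S. Vempala: Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume, *SIAM J. Comput.* **47** (2018), 1237–1273.

[7] D. Dadush: Faster deterministic volume estimation in the oracle model via thin lattice coverings, *Proc. 31st Symposium on Computational Geometry*, 2015.

[8] D. Dadush and S. Vempala: Near-optimal deterministic algorithms for volume computation via M-ellipsoids, *Proc. Natl. Acad. Sci. USA* **110** (2013), 19237–19245.

[9] M. Dyer, A. Frieze and R. Kannan: A random polynomial-time algorithm for approximating the volume of convex bodies, *J. ACM* **38** (1991), 1–17.

[10] G. Elekes: A geometric inequality and the complexity of computing volume, *Discrete Comput. Geom.* **1** (1986), 289–292.

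[11] M. Grötschel, L. Lovász and A. Schrijver: *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[12] B. Grünbaum: Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific J. Math.* **10** (1960), 1257–1261.

[13] D. Haussler and E. Welzl: $\varepsilon$-nets and simplex range queries, *Discrete Comput. Geom.* **2** (1987), 127–151.

[14] T. Hazan and T. Jaakkola: On the partition function and random maximum a-posteriori perturbations, *Proc. 29th ICML*, 2012.

[15] H. Huang, B. Slomka and E. Werner: Ulam floating bodies, *J. London Math. Soc.* **100** (2019), 425–446.

[16] H. Jia, A. Laddha, Y. T. Lee and S. Vempala: Reducing isotropy and volume to KLS: an $O^*(n^3\psi^2)$ volume algorithm, arXiv:2008.02146.

[17] A. Klein, L. J. Landau and J. F. Perez: Supersymmetry and the Parisi–Sourlas dimensional reduction: a rigorous proof, *Comm. Math. Phys.* **94** (1984), 459–482.

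[18] Y. P. Liu, R. Peng, A. Stepin and C. Tang: Near-optimal oracle bounds for isotropic rounding, arXiv:2610.06706.

[19] L. Lovász and S. Vempala: Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm, *J. Comput. System Sci.* **72** (2006), 392–417.

[20] A. M. Macbeath: An extremal property of the hypersphere, *Proc. Cambridge Philos. Soc.* **47** (1951), 245–247.

[21] M. Naszódi: Approximating a convex body by a polytope using the epsilon-net theorem, *Discrete Comput. Geom.* **61** (2019), 686–693.

[22] I. Newman: Private vs. common random bits in communication complexity, *Inform. Process. Lett.* **39** (1991), 67–71.

[23] N. Nisan and D. Zuckerman: Randomness is linear in space, *J. Comput. System Sci.* **52** (1996), 43–52.

[24] G. Parisi and N. Sourlas: Random magnetic fields, supersymmetry, and negative dimensions, *Phys. Rev. Lett.* **43** (1979), 744–745.

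[25] R. Schneider: *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[26] R. A. Vitale: The Wills functional and Gaussian processes, *Ann. Probab.* **24** (1996), 2172–2178.

[27] Deterministic volume bounds for explicit polytopes by Gaussian least squares, preprint, arXiv:2612.17619.
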